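# ANY SLOWLY VARYING SQUARE-SUMMABLE CONVERGENCE CURVE IS POSSIBLE FOR TRUNCATED PPCG WITH THREE OR MORE COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected preconditioned conjugate gradient (PPCG) method of Li, Shen and Zhang computes the first $k$ eigenpairs of a linear response eigenvalue problem by alternating minimization. Under a gap assumption, it is known to converge linearly when the subproblems are solved exactly. We determine how far this result extends, in exact arithmetic, when each column receives $m$ inner CG steps. Let $\kappa$ bound the condition numbers of the preconditioned matrices. For every $m$, local linear convergence with constants independent of the bases holds if $k=1$, or if $k=2$ and $\kappa<2$. It can fail if $k=2$ and $\kappa>2$, and if $k\ge3$ and $\kappa>1$. In the last case we construct a single problem, with any prescribed gap, on which every sufficiently small and slowly varying square-summable sequence is, up to a factor close to one, the error history from some initial pair. Square summability is necessary for a convergent run. The worst-case local iteration count is therefore of order $\epsilon^{-2}$ instead of $\log(1/\epsilon)$. Orthonormalizing the block before each subproblem restores linear convergence.

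*2020 Mathematics Subject Classification.* Primary: 65F15; Secondary: 65F10.

*Key words and phrases.* Linear response eigenvalue problem, conjugate gradient method, inexact inverse iteration, sublinear convergence.

## 1. Introduction

The excitation energies of a many-particle system in the random phase approximation are the positive eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the linear response eigenvalue problem (LREP)

$$\begin{bmatrix}0&K\\M&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\lambda\begin{bmatrix}y\\x\end{bmatrix},$$

where $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite. Usually only the first $k$ are wanted. Bai and Li [3] extended Thouless's minimization principle to

$$\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\chi(U,V),\qquad \chi(U,V)=\tfrac12\operatorname{tr}(U^TKU+V^TMV), \tag{1.1}$$

and several projection methods build on it [4, 14].

The PPCG method of Li, Shen and Zhang [11] minimizes (1.1) alternately in $U$ and $V$. Each column is improved by its own CG iteration, so the columns can be treated in parallel. The constraint is preserved and $\chi$ is nonincreasing however early the inner iteration stops, and the bases are never renormalized. The convergence theorem [11, Theorem 4.3] gives a linear rate under the gap assumption $\lambda_k<\lambda_{k+1}$ and a condition on the initial canonical angles, but it assumes exact inner solves.

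Experience with symmetric problems suggests that inexact solves should only change the rate. Linear convergence is known for preconditioned inverse iteration [1, 10] and its block variants [12, 15], and truncated CG is a standard part of trace minimization [13]. These methods, however, use either a single vector or a Rayleigh–Ritz step in each iteration. We know of no published result that decides the question for PPCG.

In this paper we consider PPCG with a fixed number $m\ge1$ of inner steps and preconditioned condition numbers at most $\kappa>1$. Whether the local theorem survives for all problems with a gap depends on $k$ and $\kappa$, and not on $m$:

| columns | local linear convergence, uniformly in the bases |
|---|---|
| $k=1$ | holds for every $\kappa$ |
| $k=2$ | holds for $\kappa<2$, can fail for every $\kappa>2$ |
| $k\ge3$ | can fail for every $\kappa>1$ |

Our main result describes the failure for $k\ge3$. Monotonicity of $\chi$ forces the errors of a convergent run to be square summable. We construct a fixed problem on which, among slowly varying sequences and up to constant factors, this is the only restriction. For suitable initial pairs the error decays like $1/(\sqrt j\log j)$, or stays near $\epsilon$ for order $\epsilon^{-2}$ iterations, or grows from an arbitrarily small value to a fixed size. These initial pairs are special and have ill-conditioned bases. We make no claim about random starts.

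Prescribed convergence curves are familiar for GMRES [9], and examples approaching the order $\epsilon^{-2}$ are known for steepest descent on nonconvex functions [6]. In those constructions the problem is built to fit the curve. Here one eigenvalue problem of order $5m+k-3$ realizes all the infinite curves.

Section 2 collects preliminary facts, and Section 3 describes the method and its inner iteration. Section 4 proves the convergence results that remain true. The examples are constructed in Section 5, and Section 6 concludes.

## 2. Preliminary results

### 2.1. The wanted subspaces

Throughout, $\zeta:=\lambda_{k+1}/\lambda_k>1$. Let the columns of $X_1$ and $Y_1$ span the invariant subspaces of $MK$ and $KM$, respectively, for $\lambda_1^2,\dots,\lambda_k^2$. The matrix

$$G=K^{-1/2}M^{-1/2}$$

has singular values $1/\lambda_i$. Its dominant $k$-dimensional left and right singular subspaces are $\mathcal R(K^{1/2}X_1)$ and $\mathcal R(M^{1/2}Y_1)$.

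A pair $(U,V)$ is *feasible* if $U^TV=I_k$. Its Ritz values $\hat\lambda_1\le\dots\le\hat\lambda_k$ are the square roots of the eigenvalues of $(U^TKU)(V^TMV)$. They satisfy $\hat\lambda_i\ge\lambda_i$ [3, Theorem 4.1].

### 2.2. Canonical angles

We write $\Theta(\cdot,\cdot)_K$ and $\Theta(\cdot,\cdot)_M$ for the canonical angles in the $K$- and $M$-inner products. The quantity $\|\sin\Theta\|_2$ is a metric on $k$-dimensional subspaces. For a sequence of pairs $(U_j,V_j)$, put

$$s_j=\|\sin\Theta(V_j,Y_1)_M\|_2,\qquad \bar s_j=\max\{s_j,\ \|\sin\Theta(U_j,X_1)_K\|_2\}.$$

Let $\Lambda_1$ and $\Lambda_2$ be the diagonal matrices of wanted and unwanted eigenvalues. In its singular bases, $G$ maps the graph of a matrix $F$ to the graph of $\Lambda_2^{-1}F\Lambda_1$. Hence

$$\|\tan\Theta(K^{-1}V,X_1)_K\|_2\le\zeta^{-1}\|\tan\Theta(V,Y_1)_M\|_2, \tag{2.1}$$

and the same holds with the roles of $K$ and $M$ exchanged.

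We call an iteration *locally linearly convergent* on a given problem if there are $\epsilon,C>0$ and $\rho<1$ such that every feasible initial pair with $\bar s_0\le\epsilon$ satisfies

$$\bar s_j\le C\rho^j\bar s_0\qquad(j\ge0). \tag{2.2}$$

As in [11, Theorem 4.3], the hypothesis concerns only the subspaces.

## 3. The truncated PPCG method

### 3.1. The outer iteration

Let $(U,V)$ be feasible. The minimizer of $\chi(\cdot,V)$ under the constraint is

$$\tilde U=K^{-1}V(V^TK^{-1}V)^{-1}.$$

Its columns are $K$-orthogonal to $\mathcal N=\operatorname{Null}(V^T)$, and the columns of $U-\tilde U$ lie in $\mathcal N$.

Let $\hat K,\hat M$ be symmetric positive definite preconditioners. We say that they have *quality $\kappa$* if the eigenvalues of $\hat K^{-1}K$ and $\hat M^{-1}M$ lie in $[1,\kappa]$. The lower endpoint is only a normalization, since CG is invariant under scaling of its preconditioner.

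If $Z$ is a basis matrix of $\mathcal N$, then $N=Z(Z^T\hat KZ)^{-1}Z^TK$ is self-adjoint on $\mathcal N$ in the $K$-inner product, with spectrum in $[1,\kappa]$. After $m$ projected preconditioned CG steps, an error $r\in\mathcal N$ becomes

$$\mathcal C(r)=p_r(N)r,$$

where $p_r$ minimizes $\|p(N)r\|_K$ subject to $\deg p\le m$ and $p(0)=1$.

One outer iteration of **PPCG$(m)$** first replaces $U$ by

$$U_+=\tilde U+\mathcal C(U-\tilde U),$$

with $\mathcal C$ applied to each column. It then updates $V$ in the same way, using $M$, $\hat M$ and $U_+$. This is the method of [11, Algorithms 3.1, 3.4 and 3.5] with at most $m$ inner steps and the absolute inner tolerance set to zero. All statements refer to exact arithmetic.

### 3.2. The inner iteration

Clearly $\mathcal C(tr)=t\,\mathcal C(r)$ for real $t$. With $\mathcal T_m$ the Chebyshev polynomial, the classical CG bound is

$$\|\mathcal C(r)\|_K\le\eta\|r\|_K,\qquad \eta:=1\Big/\mathcal T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)<1. \tag{3.1}$$

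Call $r$ *regular* if $Nr,\dots,N^mr$ are linearly independent, and let $\Pi_r$ be the $K$-orthogonal projector onto their span. The derivative formula below is a form of a result of Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [8].

**Lemma 3.1.** *At a regular $r$, the map $\mathcal C$ is analytic and $D\mathcal C(r)=(I-2\Pi_r)p_r(N)$. Moreover, for all $r_1,r_2\in\mathcal N$ and $t_1,t_2\in\mathbb R$,*

$$\|t_1\mathcal C(r_1)+t_2\mathcal C(r_2)\|_K\le(\kappa-1)^m\|t_1r_1+t_2r_2\|_K. \tag{3.2}$$

*Proof.* At a regular $r$, the polynomial $p_r$ is determined by the nonsingular linear system

$$\langle g(N)r,\ p_r(N)r\rangle_K=0\qquad(\deg g\le m,\ g(0)=0).$$

Differentiation in a direction $w$ gives $\langle g(N)r,\ 2p_r(N)w+\dot p(N)r\rangle_K=0$. Thus $\dot p(N)r=-2\Pi_rp_r(N)w$, which proves the formula.

The same equations show that $p_r$ is an orthogonal polynomial with $m$ zeros in $[1,\kappa]$. So $|p_r|\le(\kappa-1)^m$ on this interval. Since $I-2\Pi_r$ is a reflection, $\|D\mathcal C(r)\|_K\le(\kappa-1)^m$.

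An irregular vector is annihilated by $p(N)$ for an admissible $p$. By minimality, $\mathcal C$ vanishes and is continuous there. Either all vectors are irregular and $\mathcal C=0$, or the irregular vectors form a finite union of proper subspaces. In the latter case a segment with a regular endpoint contains only finitely many irregular points. Integration along segments and continuity show that $\mathcal C$ is Lipschitz with constant $(\kappa-1)^m$. Apply this to $t_1r_1$ and $-t_2r_2$. ∎

The next lemma turns an example with one inner step into an example with $m$ steps and exactly the same iterates. It uses the idea of polynomial mappings of spectral measures; see [7].

**Lemma 3.2.** *Let $M=\hat M=I_n$, and suppose that $S=K^{1/2}\hat K^{-1}K^{1/2}$ has spectrum in $(1-\eta,1+\eta)$, with $\eta$ as in (3.1). Put $K'=K\oplus I_{(m-1)n}$ and $M'=\hat M'=I_{mn}$. There is a preconditioner $\hat K'$ of quality $\kappa$ such that every run of PPCG$(1)$ on the original problem, padded with zero rows, is a run of PPCG$(m)$ on the enlarged problem.*

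*Proof.* Let

$$f(t)=1-\eta\,\mathcal T_m\Big(\frac{\kappa+1-2t}{\kappa-1}\Big),$$

so that $f(0)=0$. For $|s-1|<\eta$, the equation $f(t)=s$ has $m$ distinct roots $t_i(s)\in(1,\kappa)$, and

$$\sum_i\frac1{t-t_i(s)}=\frac{f'(t)}{f(t)-s}. \tag{3.3}$$

Setting $t=0$ shows that the weights $s/(f'(0)t_i(s))$ at the points $t_i(s)$ form a probability measure $\pi_s$.

Write $S=\sum_s sP_s$ for the spectral decomposition. Say that a positive definite matrix $T$ on a larger space *dilates* $S$ if its spectral measure, compressed to the domain of $S$, equals $\sum_s\pi_sP_s$. A dilation of order $mn$ with spectrum in $(1,\kappa)$ exists: for each vector of an orthonormal eigenbasis of $S$, take an $m\times m$ block whose spectral measure at that vector is $\pi_s$. Fix this $T$ and set $\hat K'=K'^{1/2}T^{-1}K'^{1/2}$.

By (3.3) and uniqueness of partial fractions, the dilation property is equivalent to the following: for all $t<0$, the compression of $(T^{-1}-t^{-1}I)^{-1}$ equals

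$$\frac{tf'(t)}{f'(0)}\big(f(t)S^{-1}-I\big)^{-1}.$$

Equivalently, the Schur complement of $T^{-1}-t^{-1}I$ onto the domain of $S$ is

$$\frac{f'(0)}{tf'(t)}\big(f(t)S^{-1}-I\big). \tag{3.4}$$

Consider a $U$-step from a padded pair, in the coordinates $K'^{1/2}u$. The null space of the constraint is $\mathcal X\oplus\mathbb R^{(m-1)n}$ for a subspace $\mathcal X\subset\mathbb R^n$, and each initial error $r$ lies in $\mathcal X$. Let $T_0$ and $S_0$ be the preconditioned operators of the enlarged and original problems. Then $T_0^{-1}$ is the compression of $T^{-1}$ to this null space, and $S_0^{-1}$ is the compression of $S^{-1}$ to $\mathcal X$. Compression of the first block commutes with taking the Schur complement, and (3.4) is affine in $S^{-1}$. Hence $T_0$ dilates $S_0$.

Since $\pi_s$ is supported on $\{f=s\}$, we have $f(T_0)r=S_0r$. By Newton's identities, $\sum_it_i(s)^{\ell-1}$ is independent of $s$ for $1\le\ell\le m$. So the compression of $T_0^\ell$ to $\mathcal X$ is a scalar multiple of $S_0$.

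Let $r'=r-\alpha S_0r$ be the error after one step of the original method, so that $r'\in\mathcal X$ and $r'\perp S_0r$. Then $r'=(I-\alpha f(T_0))r$ and $r'\perp T_0^\ell r$ for $1\le\ell\le m$. These conditions characterize the error after $m$ CG steps with $T_0$. The $V$-steps are exact in both problems. ∎

## 4. Convergence analysis

### 4.1. What monotonicity gives

**Theorem 4.1.** *For any $k$ and $m$, preconditioners of quality $\kappa$, and any feasible initial pair, PPCG$(m)$ satisfies*

$$\sum_{j:\ s_j\le1/2}s_j^2\le\frac{8\,\chi(U_0,V_0)^2}{(1-q)^2(1-\eta^2)\lambda_1^2},\qquad q=\frac2{\sqrt{1+3\zeta^2}}<1.$$

*Proof.* Write $\chi_j=\chi(U_j,V_j)$, and let $\tilde U,\tilde V$ be the exact solutions of the two subproblems in iteration $j$. Orthogonality and (3.1) give

$$\|K^{1/2}(U_j-\tilde U)\|_F^2+\|M^{1/2}(V_j-\tilde V)\|_F^2\le\frac{2(\chi_j-\chi_{j+1})}{1-\eta^2}.$$

This remains true with $U_{j+1}$ in place of $U_j$. Since $K^{-1}\preceq\lambda_1^{-2}M$,

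$$\|(\tilde U^TK\tilde U)^{-1}\|_2=\|V_j^TK^{-1}V_j\|_2\le2\chi_0/\lambda_1^2,$$

and likewise for $\tilde V$. Thus $d_j=\|\sin\Theta(U_{j+1},\tilde U)_K\|_2$ and $d_j'=\|\sin\Theta(V_j,\tilde V)_M\|_2$ satisfy

$$\sum_j(d_j^2+d_j'^2)\le\frac{4\chi_0^2}{(1-\eta^2)\lambda_1^2}.$$

If $s_j\le1/2$, then (2.1) gives $\|\sin\Theta(\tilde U,X_1)_K\|_2\le qs_j$. The exact $V$-step does not increase the angle, so the triangle inequality yields $s_j\le d_j'+d_j+qs_j$. Rearrange, square and sum. ∎

### 4.2. Linear convergence and the Ritz values

For a feasible pair define

$$\mu=\prod_{i=1}^k\frac{\lambda_i}{\hat\lambda_i}\in(0,1],\qquad \Delta=-\log\mu^2.$$

We use exterior powers. The matrix $\mathsf G=\lambda_1\cdots\lambda_k\bigwedge^kG$ has largest singular values $1$ and $1/\zeta$. Let $\mathsf u,\mathsf v$ be the normalized wedge products of the columns of $K^{1/2}U$ and $M^{1/2}V$. Then $\mu=\mathsf u^T\mathsf G\mathsf v$.

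Let $\phi,\psi\in[0,\pi/2]$ be the angles that $\mathsf u,\mathsf v$ make with the dominant left and right singular lines of $\mathsf G$. Their cosines are the products of the cosines of the corresponding canonical angles. From $\mu^2\le\|\mathsf G\mathsf v\|^2\le1-(1-\zeta^{-2})\sin^2\psi$, its counterpart for $\mathsf u$, and $\mu\ge\cos(\phi+\psi)$, we obtain

$$(1-\zeta^{-2})\bar s^{\,2}\le1-\mu^2\le\Delta,\qquad \mu\ge1-2k\bar s^{\,2}. \tag{4.1}$$

**Theorem 4.2.** *Let the preconditioners have quality $\kappa$, and suppose that one of the following holds.*

*(a) $k=1$. Put $L=\eta$.*

*(b) $k=2$ and $\kappa<2$. Put $L=(\kappa-1)^m$.*

*(c) The method is modified as follows. Before each $U$-step, $(U,V)$ is replaced by $(UA^{-1/2},VA^{1/2})$ with $A=U^TKU$, and symmetrically before each $V$-step. Put $L=\eta$.*

*If $q:=1/(\zeta\mu_0)<1$, then*

$$\Delta_{j+1}\le\Big(1-\tfrac13\mu_0^2(1-L^2)(1-q^2)^2\Big)\Delta_j.$$

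*In particular, the iteration is locally linearly convergent.*

*Proof.* Let $A,\tilde A,A_+$ be the $K$-Gram matrices of $U,\tilde U,U_+$. Then $A-\tilde A$ and $A_+-\tilde A$ are the Gram matrices of the inner errors before and after CG. In all three cases,

$$\operatorname{tr}A^{-1}(A_+-\tilde A)\le L^2\operatorname{tr}A^{-1}(A-\tilde A).$$

In (a) and (c) this follows from (3.1), because $A$ is a scalar or the identity. In (b), inequality (3.2) gives $A_+-\tilde A\preceq L^2(A-\tilde A)$.

The angle $\vartheta$ between $\mathsf u$ and $\mathsf G\mathsf v$ satisfies $\cos^2\vartheta=\det(A^{-1}\tilde A)$. The eigenvalues of $A^{-1}\tilde A$ lie in $(0,1]$, so

$$\log\det(A^{-1}A_+)\le\operatorname{tr}(A^{-1}A_+)-k\le-(1-L^2)\operatorname{tr}(I-A^{-1}\tilde A)\le-(1-L^2)\sin^2\vartheta.$$

In particular, the angle between $\mathsf u_+$ and $\mathsf G\mathsf v$ is at most $\vartheta$. Let $\vartheta'$ be the angle between $\mathsf v$ and $\mathsf G^T\mathsf u_+$. The same argument for the $V$-step gives

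$$\Delta_j-\Delta_{j+1}\ge(1-L^2)(\sin^2\vartheta+\sin^2\vartheta'). \tag{4.2}$$

Since $\mu$ does not decrease in either half step, $\|\mathsf G\mathsf v\|$ and $\|\mathsf G^T\mathsf u_+\|$ are at least $\mu_0$. Each of these two multiplications therefore multiplies the sine of the angle to the dominant singular line by at most $q$. By the triangle inequality,

$$\sin\psi\le\sin\vartheta'+q(\sin\vartheta+q\sin\psi).$$

Also $\mu_j=\|\mathsf G\mathsf v\|\cos\vartheta\ge\cos\psi\cos\vartheta$. Hence

$$\mu_0^2\Delta_j\le1-\mu_j^2\le\sin^2\psi+\sin^2\vartheta\le\frac{3(\sin^2\vartheta+\sin^2\vartheta')}{(1-q^2)^2}.$$

Together with (4.2) this proves the rate, and (4.1) then gives (2.2). ∎

## 5. Examples and lower bounds

### 5.1. Two columns

The constant 2 in Theorem 4.2(b) cannot be increased.

**Theorem 5.1.** *Let $k=2$, $m\ge1$ and $\kappa>2$. For every sufficiently large $\zeta$ there are preconditioners of quality $\kappa$ for $K=M=I_2\oplus\zeta I_{2m}$ such that PPCG$(m)$ is not locally linearly convergent.*

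*Proof.* Choose distinct $t_1,\dots,t_m\in[1,\kappa/2)$ and put $D=\operatorname{diag}(t_i)$. Define

$$\hat K^{-1}K=I_2\oplus D\oplus\kappa I_m,\qquad \hat M^{-1}M=I_2\oplus\kappa I_m\oplus D.$$

The number $d=\prod_i(1-\kappa/t_i)$ has $|d|>1$. For large $\zeta$, the same is true of $\varrho=d+(1-d)\zeta^{-2}$.

Write the iterates as

$$U=\begin{bmatrix}P\\\varepsilon E\end{bmatrix}W,\qquad V=\begin{bmatrix}Q\\\varepsilon F\end{bmatrix}W^{-T},\qquad W=\begin{bmatrix}1&1\\0&\sigma\end{bmatrix}.$$

The start $P_0=I$, $Q_0=I-\varepsilon^2E_0^TF_0$ is feasible. A basis of $\operatorname{Null}(V^T)$ is $Z=\begin{bmatrix}-\varepsilon Q^{-T}F^T\\I\end{bmatrix}$, and $Z^TKU=\varepsilon(\zeta E-FQ^{-1}P)W$. So as $\varepsilon\to0$, the blocks $P,Q$ remain $I$ and the iteration tends to

$$\begin{aligned}E_+&=F/\zeta+\mathcal C_K\big((E-F/\zeta)W\big)W^{-1},\\ F_+&=E_+/\zeta+\mathcal C_M\big((F-E_+/\zeta)W^{-T}\big)W^T.\end{aligned}$$

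Here $\mathcal C_K$ and $\mathcal C_M$ are the CG maps for $D\oplus\kappa I$ and $\kappa I\oplus D$. As $\sigma\to0$,

$$\begin{aligned}\mathcal C_K([r_1,r_2]W)W^{-1}&\to[\mathcal C_K(r_1),\ D\mathcal C_K(r_1)r_2],\\ \mathcal C_M([r_1,r_2]W^{-T})W^T&\to[D\mathcal C_M(r_2)r_1,\ \mathcal C_M(r_2)].\end{aligned}$$

These limits are locally uniform where $r_1$, respectively $r_2$, is regular.

Let $\mathbf 1\in\mathbb R^m$ be the vector of ones, and put $g_1=\mathbf 1\oplus0$ and $g_2=0\oplus\mathbf 1$. The vector $g_1$ is regular for $\mathcal C_K$, with polynomial $\prod_i(1-t/t_i)$. By Lemma 3.1, $\mathcal C_K(g_1)=0$ and $D\mathcal C_K(g_1)g_2=dg_2$. The same holds for $\mathcal C_M$ with $g_1,g_2$ exchanged. Take

$$E_0=[g_1/(\varrho\zeta),\ g_2],\qquad F_0=[g_1,\ g_2/\zeta].$$

Since $\varrho\ne1$, the two vectors required to be regular are nonzero multiples of $g_1$ and $g_2$. Substitution shows that one limiting iteration multiplies $(E_0,F_0)$ by $\varrho$. Thus, for each fixed $j$,

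$$\lim_{\sigma\to0}\ \lim_{\varepsilon\to0}\ \bar s_j/\bar s_0=|\varrho|^j.$$

This contradicts (2.2). ∎

### 5.2. Three columns: the equations of one iteration

Inequality (3.2) controls first differences of $\mathcal C$. With three columns, a second difference can be amplified.

Fix $0<\lambda_1<\lambda_2<\lambda_3<1$ and let $K_1=\operatorname{diag}(\lambda_1^2,\lambda_2^2,\lambda_3^2)$. We study PPCG$(1)$ for

$$K=K_1\oplus K_2,\quad K_2=\operatorname{diag}(1+\sigma,1),\quad \hat K=\hat K_1\oplus I_2,\quad M=\hat M=I_5. \tag{5.1}$$

Here $\sigma>0$ is small and $\hat K_1$ is any fixed positive definite matrix.

The $V$-step is exact. We take $V=U(U^TU)^{-1}$ initially as well, so that $U$ determines the state. Write $U=\begin{bmatrix}P\\E\end{bmatrix}$ with $P\in\mathbb R^{3\times3}$ invertible, and put $Y=EP^{-1}$. With the null space basis $\begin{bmatrix}-Y^T\\I\end{bmatrix}$, the reduced gradient is

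$$R=K_2E-EP^{-1}K_1P.$$

One iteration is

$$E_+=E-D,\qquad P_+=P+Y^TD, \tag{5.2}$$

where a nonzero column $r$ of $R$ gives the following column of $D$:

$$\frac{g^Tr}{g^T(K_2+YK_1Y^T)g}\,g,\qquad g=(I+Y\hat K_1Y^T)^{-1}r. \tag{5.3}$$

We identify $\mathbb R^2$ with $\mathbb C$, so that $E$ becomes a row of three complex numbers. Write

$$\prod_{i=1}^3(t-\lambda_i^2)=t^3-c_2t^2-c_1t-c_0,\qquad c_*=1-c_2-c_1-c_0>0.$$

Define the real matrix $B$ by

$$[x,y,z]B=[z,\ x,\ c_1x+c_0y+c_2z].$$

It has the distinct eigenvalues $\lambda_i^2$, so $B=P_\circ^{-1}K_1P_\circ$ for a fixed real matrix $P_\circ$. For small $h,\varepsilon>0$, introduce coordinates $(x,a,b,Q)\in\mathbb C^3\times\mathbb R^{3\times3}$ by

$$P=P_\circ W+\varepsilon Q,\qquad E=\varepsilon\,[x,\ x+hb,\ x-ha]\,W, \tag{5.4}$$

where

$$W=\begin{bmatrix}1&1&1\\-\sigma&0&\sigma\\\tau&0&\tau\end{bmatrix},\qquad \tau=-\frac{h\sigma^3}{c_*}.$$

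The iteration will be governed by

$$\Psi(a,b)=\frac{(\operatorname{Im}a\bar b)^2}{\bar a^3}=\frac{|b|^2}{|a|}\sin^2(\arg a-\arg b)\,e^{3i\arg a}.$$

For $\xi=\xi_1+i\xi_2$ and $\nu\in\{0,1,2\}$, put

$$a_\nu(\xi)=\tfrac43\exp\big(\xi_1+i(\xi_2+2\pi\nu)/3\big).$$

Then $\Psi(a_\nu(\xi),a_{\nu'}(\xi))=e^\xi$ whenever $\nu\ne\nu'$. For such $\nu,\nu'$, a *state of type $(\nu,\nu')$* is a tuple $(\xi,\alpha,\beta,Q)$ with $\alpha,\beta\in\mathbb C$ and $|\alpha|,|\beta|\le1/10$. It represents the matrix (5.4) with

$$x=e^\xi,\qquad a=a_\nu(\xi)e^\alpha,\qquad b=a_{\nu'}(\xi)e^\beta.$$

The state is *admissible* if $\xi_1\le0$ and $\|Q\|_2\le1$.

**Lemma 5.2.** *Given $h>0$, choose $\sigma$ sufficiently small and then $\varepsilon$ sufficiently small. On admissible states, one iteration is equivalent to*

$$\begin{aligned}x_+&=x-ha+x\,w_1,\\ b_+&=a+x\,w_2,\\ \Psi(a,b)&=x-\frac h{c_*}\big(a_++(1-c_2)a+c_0b\big)+x\,w_3,\\ Q_+&=Q+|x|^2w_4,\end{aligned} \tag{5.5}$$

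*where the $w_i$ are functions of $(\xi,\alpha,\beta,Q)$ with $C^1$ norm at most $h^2$.*

*Proof.* First divide $E$ by $\varepsilon|x|$ and put $\varepsilon=0$. In this calculation we may assume $|x|=1$. We have $P=P_\circ W$ and $Y=0$, and (5.3) reduces to

$$\frac r{1+\sigma\cos^2(\arg r)}=r-\sigma\Phi_\sigma(r).$$

Here $\Phi_\sigma(r)$ is real analytic in $(\sigma,r)$ for $r\ne0$ and small $\sigma$, and

$$\Phi_0(r)=r\cos^2(\arg r)=\tfrac14\big(r^2/\bar r+2r+\bar r\big).$$

For real $t$, the coefficient of $t^2$ in $\Phi_0(a+tb)$ is

$$\frac{(b\bar a-a\bar b)^2}{4\bar a^3}=-\Psi(a,b). \tag{5.6}$$

The iteration is $E_+=E-R+\sigma\Phi_\sigma(R)$. From the definition of $B$, we get $R=[r_1,r_2,r_3]W$ with

$$[r_1,r_2,r_3]=\big[ha,\ hb,\ c_*x-h((1-c_2)a+c_0b)\big]+O(\sigma).$$

The columns of $R$ are $r_1-\sigma r_2+\tau r_3$, $r_1$ and $r_1+\sigma r_2+\tau r_3$. For fixed $h$ and small $\sigma$, they are bounded away from zero. For any row,

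$$[f_1,f_2,f_3]W^{-1}=\Big[f_2,\ \frac{f_3-f_1}{2\sigma},\ \frac{f_1-2f_2+f_3}{2\tau}\Big].$$

For the row $\Phi_\sigma(R)$ we have $f_3-f_1=O(\sigma)$. By (5.6) and $\tau=O(\sigma^3)$, we also have $f_1-2f_2+f_3=-2h\sigma^2\Psi(a,b)+O(\sigma^3)$. Therefore

$$E_+W^{-1}=\big[x-ha,\ x,\ x-ha-r_3+c_*\Psi(a,b)\big]+O(\sigma).$$

Comparison with $[x_+,\ x_++hb_+,\ x_+-ha_+]$ gives the first three equations of (5.5), with $w_i=O(\sigma)$.

These expressions extend analytically to $\sigma=0$, because the numerators are divisible by the required powers of $\sigma$. The variables $(\xi_2\bmod6\pi,\alpha,\beta)$ range over a compact set. Hence the estimates hold in $C^1$.

Now fix $\sigma$. By (5.2) and (5.3), both $E_+/(\varepsilon|x|)$ and $(P_+-P)/(\varepsilon|x|)^2$ are analytic functions of $(\xi_2,\alpha,\beta)$, $\varepsilon Q$ and $\varepsilon^2e^{2\xi_1}$. Restoring $\varepsilon>0$ therefore changes $w_1,w_2,w_3$ by $O(\varepsilon)$ in $C^1$, and gives $w_4=O(\varepsilon)$ in $C^1$. ∎

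### 5.3. Three columns: prescribed convergence curves

Equations (5.5) suggest that $x$ can take small steps in three directions, $120^\circ$ apart, in any order without immediate repetition. We now realize such walks by exact runs. The limit $h\to0$ is an anti-integrable limit in the sense of [2]. Steering a neutral coordinate through nested disks is also a known technique in dynamics; see, for example, [5].

From now on, $h$ is small, and constants in $O(h)$ depend only on $\lambda_1,\lambda_2,\lambda_3$. We also assume $\varepsilon\le h$ and $\varepsilon\|W^{-1}\|_2\le h$. Write $\alpha=\alpha_1+i\alpha_2$ and $\beta=\beta_1+i\beta_2$, and split the coordinates as

$$u=(\beta_1,\ \alpha_1/2,\ \alpha_2),\qquad v=(\xi,\ Q,\ \beta_2).$$

We use maximum norms on products. A *sheet* is a set of states of one type of the form

$$\{(u,\gamma(u)):u\in\mathcal D\},\qquad \mathcal D=[-1/100,1/100]^3,$$

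where $\gamma$ is $L_0h$-Lipschitz and $|\beta_2|\le L_0h$ throughout. The constant $L_0$ is fixed in the next proof.

**Lemma 5.3.** *Let $\Sigma$ be a sheet of admissible states of type $(\nu,\nu')$, and let $\nu_+\ne\nu$. There are a sheet $\Sigma_+$ of type $(\nu_+,\nu)$ and a continuous map $\Sigma_+\to\Sigma$ that assigns to each state a preimage under one iteration.*

*Proof.* Put $\ell(t)=\log\big(\frac43\sin^2(2\pi(\nu-\nu')/3+t)\big)$, so that $\ell(0)=0$. Then

$$\log\frac{\Psi(a,b)}x=2\beta_1-\alpha_1+\ell(\alpha_2-\beta_2)+3i\alpha_2.$$

Express the new state in coordinates of type $(\nu_+,\nu)$. Taking principal logarithms in (5.5) gives

$$\begin{gathered}\xi_+=\xi+O(h),\qquad Q_+=Q+O(h),\qquad \beta_+=\alpha+O(h),\\ 2\beta_1-\alpha_1+\ell(\alpha_2-\beta_2)+3i\alpha_2=O(h).\end{gathered}$$

Each $O(h)$ denotes a definite function of $(u,v,u^+)$ with $C^1$ norm $O(h)$. Substitute the equations for $\alpha_1$ and $\alpha_2$ into the others. The system becomes

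$$u=\big(\tfrac12u_1^+-\tfrac12\ell(-\beta_2),\ \tfrac12u_1^+,\ 0\big)+O(h), \tag{5.7}$$

$$v^+=(\xi,\ Q,\ 0)+O(h). \tag{5.8}$$

Let $C_0h$ bound the values and Lipschitz constants of these remainders, and put $L_0=3C_0$.

Fix $u^+\in\mathcal D$ and insert $v=\gamma(u)$ in (5.7). The right side has norm at most $1/200+O(h)$. Its Lipschitz constant is $O(h)$ in $u$ and $1/2+O(h)$ in $u^+$. For small $h$, the contraction principle gives a unique solution $u=\varphi(u^+)\in\mathcal D$, and $\varphi$ is $2/3$-Lipschitz.

Equation (5.8) now defines $v^+=\gamma_+(u^+)$. Its Lipschitz constant is at most $\frac23L_0h+C_0h=L_0h$, and $|\beta_2^+|\le C_0h$. The graph of $\gamma_+$ is the required sheet. ∎

**Theorem 5.4.** *Let $k\ge3$, $m\ge1$, $\kappa>1$, $0<\delta<1$ and $0<\lambda_1<\dots<\lambda_{k+1}$ be given. There exist*

- *an LREP of order $n=5m+k-3$, with $K$ diagonal and $M=I$, whose first $k+1$ positive eigenvalues are the given numbers,*
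- *preconditioners of quality $\kappa$, with $\hat M=I$,*
- *a feasible pair $(U_*,V_*)$ spanning the wanted subspaces, and constants $c,C>0$,*

*with the following property. For every positive sequence $(\theta_j)_{j\ge0}$ such that*

$$\sum_j\theta_j^2\le c,\qquad |\log(\theta_{j+1}/\theta_j)|\le c\quad(j\ge0),$$

*there is a feasible initial pair within distance $C\theta_0$ of $(U_*,V_*)$ for which PPCG$(m)$ satisfies*

$$(1-\delta)\theta_j\le s_j\le(1+\delta)\theta_j\qquad\text{for all }j\ge0.$$

*Proof.* By scaling, assume $\lambda_{k+1}=1$. We first treat $k=3$ and $m=1$, using (5.1). Put

$$g_0=\|[1,1,1]P_\circ^{-1}\|_2,\qquad t_j=\log\frac{\theta_j}{\varepsilon g_0},\qquad c=\min\{h/4,\ (\varepsilon g_0/2)^2\}.$$

*Choice of the sheets.* Let $\Sigma_0$ be the sheet of type $(\nu_0,\nu_{-1})=(0,1)$ with $v\equiv(t_0,0,0)$. We apply Lemma 5.3 repeatedly to construct sheets $\Sigma_j$ of type $(\nu_j,\nu_{j-1})$, and verify admissibility along the way. Each point of $\Sigma_J$ has a *history* through $\Sigma_0,\dots,\Sigma_J$, given by the preimage maps. Along a history, (5.5) gives

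$$\xi^{(j+1)}-\xi^{(j)}=-\tfrac43h\exp\Big(\frac{i(2\pi\nu_j-2\xi_2^{(j)})}3+\alpha^{(j)}\Big)+O(h^2). \tag{5.9}$$

At each even $j$ we choose $\nu_{j+1}$ and $\nu_{j+2}$ together. Let $\xi^\circ$ be the value of $\xi$ at $u=0$ on $\Sigma_j$, and put

$$\omega_\nu=\exp\big(i(2\pi\nu-2\xi_2^\circ)/3\big),\qquad \nu=0,1,2.$$

These numbers sum to zero. One has real part at least $1/2$, and one has real part at most $-1/2$. Select $\nu^*$ with $\operatorname{Re}\omega_{\nu^*}\le-1/2$ if $\xi_1^\circ\ge t_j$, and with $\operatorname{Re}\omega_{\nu^*}\ge1/2$ otherwise. Let $\nu_{j+1},\nu_{j+2}$ be the other two indices, ordered so that $\nu_{j+1}\ne\nu_j$.

*Tracking.* The coordinate $\xi$ varies by $O(h)$ on a sheet, and $|e^\alpha-1|\le1/40$ there. By (5.9), every history satisfies

$$\big|\xi^{(j+3)}-\xi^{(j+1)}-\tfrac43h\,\omega_{\nu^*}\big|\le h/15+O(h^2).$$

So in these two steps $\xi_1$ moves in the selected direction by an amount between $h/2$ and $2h$. The target moves by at most $h/2$.

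Put $d_j=\xi_1^{(j)}-t_j$. There is a constant $C_1\ge3$, independent of $h$ and $j$, such that

$$|d_{j+1}-(\xi_1^\circ-t_j)|\le C_1h.$$

If $|d_{j+1}|>C_1h$, the selected direction is opposite to the sign of $d_{j+1}$, and therefore $|d_{j+3}|\le|d_{j+1}|$. Otherwise $|d_{j+3}|\le(C_1+3)h$. Also $d_0=0$, and a single step changes $d_j$ by $O(h)$. Consequently

$$|d_j|=O(h) \tag{5.10}$$

uniformly along all histories constructed so far.

*Admissibility.* For small $h$, (5.10) gives $|x_j|\le2\theta_j/(\varepsilon g_0)$. Hence $\sum_j|x_j|^2\le1$ along each history. It follows that $\xi_1^{(j)}\le0$, and the last equation of (5.5) gives $\|Q_j\|_2\le1$. Each new sheet is thus admissible, and the construction continues indefinitely.

*The infinite run.* The images of the $\Sigma_J$ in $\Sigma_0$ under the composed preimage maps are nested nonempty compact sets. A point in their intersection generates a run satisfying (5.10) for all $j$. Since $\mathcal R(V_j)=\mathcal R(U_j)$, formula (5.4) yields

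$$\begin{aligned}\|\tan\Theta(V_j,Y_1)_M\|_2&=\|E_jP_j^{-1}\|_2\\ &=\varepsilon\big\|[x_j,\ x_j+hb_j,\ x_j-ha_j]\,(P_\circ+\varepsilon Q_jW^{-1})^{-1}\big\|_2\\ &=\varepsilon g_0|x_j|(1+O(h))=\theta_j(1+O(h)).\end{aligned}$$

Here complex rows are regarded as real $2\times3$ matrices. As $\theta_j=O(h)$, the same estimate holds for $s_j$. We choose $h$ so that the relative error is at most $\delta$.

Set $U_*=\begin{bmatrix}P_\circ W\\0\end{bmatrix}$ and $V_*=U_*(U_*^TU_*)^{-1}$. Since $Q_0=0$, the initial pair is within $C\theta_0$ of $(U_*,V_*)$.

*General $m$ and $k$.* Take $\hat K_1=K_1$ and $\sigma<\eta$. The eigenvalues of $\hat K^{-1}K$ are then $1$ and $1+\sigma$. Lemma 3.2 reproduces all these runs with $m$ inner steps, quality $\kappa$ and order $5m$. The added eigenvalues equal $1$.

Finally, for $k>3$, append $\operatorname{diag}(\lambda_4^2,\dots,\lambda_k^2)$ as a diagonal block to $K$ and $\hat K$. Append $I_{k-3}$ in the same way to $M$, $\hat M$, $U$ and $V$. The new columns have zero inner error, and vectors in the constraint null spaces vanish in the new coordinates. The runs and their errors are unchanged. ∎

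**Corollary 5.5.** *On the problem of Theorem 5.4, with $\delta=1/2$, the following statements hold for PPCG$(m)$.*

*(i) Let $\theta_j>0$ satisfy $\theta_j\to0$ and $\theta_{j+1}/\theta_j\to1$. A run with $s_j\asymp\theta_j$ exists if and only if $\sum_j\theta_j^2<\infty$.*

*(ii) Fix a bounded neighborhood of $(U_*,V_*)$. Over feasible initial pairs in it, the largest number of indices $j$ with $\epsilon<s_j\le1/2$ has exact order $\epsilon^{-2}$ as $\epsilon\to0$. The lower bound is attained by consecutive indices starting at $0$.*

*(iii) There is $c'>0$ such that some initial pairs arbitrarily close to $(U_*,V_*)$ have $\sup_js_j\ge c'$.*

*(iv) There is a run with $s_j\to0$ whose Ritz values satisfy, for some $c''>0$,*

$$\sum_{i=1}^k\big(\hat\lambda_i^{(j)}-\lambda_i\big)\ge\frac{c''}{j\log^2j}\qquad(j\ge2).$$

*In particular, PPCG$(m)$ is not locally linearly convergent on this problem.*

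*Proof.* Necessity in (i) and the upper bound in (ii) follow from Theorem 4.1. For sufficiency in (i), change finitely many terms, multiply the sequence by a small constant, and apply Theorem 5.4.

For the lower bound in (ii), keep $\theta_j=3\epsilon$ for $\lfloor c/(18\epsilon^2)\rfloor$ steps, and then decrease it by the factor $e^{-c}$ per step.

For (iii), take $\theta_j=2c'e^{-c|j-J|}$, with $c'$ small and fixed and $J\to\infty$.

For (iv), apply (i) with $\theta_j=1/(\sqrt{j+2}\,\log(j+2))$. By (4.1),

$$\sum_i(\hat\lambda_i-\lambda_i)\ge\tfrac12\lambda_1\Delta\ge\tfrac12\lambda_1(1-\zeta^{-2})s_j^2.\qquad∎$$

**Remark 1.** The choice $\hat K_1=I$ is allowed in (5.1). For $k=3$ and $m=1$, the same curves therefore occur with a diagonal $5\times5$ matrix $K$, with $M=I$, and without preconditioning.

**Remark 2.** A fixed relative inner tolerance does not help. For $m=1$ and $\kappa$ close enough to $1$, the first CG step already reduces every inner error by any prescribed factor. Stopping at that tolerance gives exactly the runs above. The construction compensates for accurate solves through the ill conditioning of $W$.

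**Remark 3.** Each individual run can be started from the default pair $U_0=V_0=[e_1,\dots,e_k]$ of [11], at the cost of changing the problem. Let $J=[U_0,Z]$, where $Z$ is a basis of $\operatorname{Null}(V_0^T)$. Replace $K$ by $J^TKJ$ and $M$ by $J^{-1}MJ^{-T}$, and transform the preconditioners likewise. The iterates become $(J^{-1}U_j,J^TV_j)$, while the eigenvalues, the quality $\kappa$ and the errors $s_j$ are unchanged.

## 6. Conclusions

With a fixed number of inner steps, the local linear convergence of [11] extends to one column, and to two columns when $\kappa<2$. It does not extend in general to two columns when $\kappa>2$, or to three or more columns for any $\kappa>1$. In the latter case, the square summability supplied by monotonicity is sharp on a single problem, however large the gap and however accurate the inner solves. The $k\times k$ renormalization in Theorem 4.2(c) removes the obstruction and keeps the inner iterations parallel. We have not decided the endpoint $k=2$, $\kappa=2$, or how often slow runs occur from random initial pairs.
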